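\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand*{\KP}{\mathit{KP}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\e}{\mathrm{e}}

\title{On-line definitions of Bernoulliness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Kolmogorov's definition of a Bernoulli sequence of length $n$ conditions on the number of 1s
  and misses the Bernoulliness deficiency $D$ by up to $\frac12\log n$.
  Vovk removed this error by rounding the number of 1s,
  but the rounded number cannot be updated as new bits arrive.
  We find the price of insisting on such updating.
  Consider formulas $F(x)-\KP(x\mid n,S(x))$ for binary sequences $x$,
  where $F$ and $S$ are computable and $S$ can be updated on-line.
  Over the lengths up to $n$, each of them has error at least $\frac12\log n-O(1)$,
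  so Kolmogorov's is optimal.
  If any value between $D$ and $(1+\lambda)D$ is accepted, for a rational $\lambda>0$,
  the infimum of the attainable coefficients of $\log n$ is exactly $1/(6+4\lambda)$.
  As $\lambda\to0$, this tends to $1/6$ rather than $1/2$.
  For on-line compression models and on-line plug-in estimators
  the lower bound keeps the coefficient $1/2$ for every $\lambda$.
  Earlier work and the proofs are in the appendices.
\end{abstract}

Vovk \cite{Vovk:1986} expressed randomness with respect to the class of Bernoulli measures
through one conditional complexity, with a bounded error.
His condition is a rounded number of 1s.
Kolmogorov's less accurate definition \cite{Kolmogorov:1968} uses the exact number,
whose next value is determined by its present value and the next bit.
This note asks how much of Vovk's gain in accuracy can be kept by a condition with that property.

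\paragraph{1.}
Throughout, $x$ is a binary sequence, $n$ is its length, and $k$ is its number of 1s;
$\log$ is the binary logarithm.
We write $\KP$ for prefix complexity and $B_p(x)=p^k(1-p)^{n-k}$ for the Bernoulli measure with parameter $p\in[0,1]$.

Let $D(x)$ be the \emph{Bernoulliness deficiency} of \cite{Vovk:1986},
the infimum over $p$ of the randomness deficiency of $x$ under $B_p$.
We need only two standard properties, which determine $D$ to within $O(1)$
(cf.\ \cite{Levin:1973,Bienvenu/etal:2011}).
\begin{itemize}
\item[(D1)]
  The function $2^D$ is lower semicomputable,
  and its mean under $B_p$ on $\{0,1\}^n$ is at most 1 for all $n$ and $p$.
\item[(D2)]
  If $f\ge0$ is lower semicomputable and its means under these measures are bounded,
  then $\log f\le D+O(1)$.
\end{itemize}

\paragraph{2.}
A \emph{formula} is a function
\begin{equation}\label{eq:formula}
  G(x)=F(x)-\KP(x\mid n,S(x)),
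\end{equation}
where $F$ is a total computable real-valued function
and the \emph{statistic} $S$ is a total computable function whose values are finite objects.
Let $\lambda\ge0$.
The \emph{error} $\Delta_\lambda(n)$ of $G$ is the least sum $a+b$ of numbers $a,b\ge0$ such that
\begin{equation}\label{eq:error}
  D(x)-a\le G(x)\le(1+\lambda)D(x)+b
  \qquad\text{for all }x\in\{0,1\}^n.
\end{equation}
A small $\lambda>0$ forgives a small relative error on sequences that are already far from Bernoulli;
a factor of this kind appears in the Corollary in \cite{Vovk:1986}.
Set
\[
  \Delta^*_\lambda(n)=\max_{1\le t\le n}\Delta_\lambda(t).
\]

The prefix version of Kolmogorov's definition is the formula
\begin{equation}\label{eq:Kolmogorov}
  \log\binom nk-\KP(x\mid n,k),
\end{equation}
for which $\Delta_0(n)=\frac12\log n+O(1)$ by the results of \cite{Vovk:1986}.
Theorem~3 in the arXiv version of \cite{Vovk:1986} gives a formula with $\Delta_0(n)=O(1)$.
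Its statistic is the element containing $k$ of a partition of $\{0,\dots,n\}$ into $O(\sqrt n)$ intervals.

Call a statistic $S$, and any formula that uses it, \emph{on-line} if,
for all $x$ and $x'$ of the same length,
\[
  S(x)=S(x')
  \quad\Longrightarrow\quad
  S(x0)=S(x'0)\text{ and }S(x1)=S(x'1).
\]
The updating rule may depend on the time.
We do not limit the number of values of $S$,
and $F$ may use the whole of $x$.

\paragraph{3.}
An on-line statistic can agree with Vovk's at one prescribed length,
by counting until then and rounding at the last moment.
Our lower bounds are therefore stated for $\Delta^*_\lambda(n)$;
they imply the same bounds on $\Delta_\lambda(n)$ for infinitely many $n$.
Implied constants may depend on the formula and on $\lambda$.

\begin{theorem}\label{thm:1}
  Every on-line formula satisfies
  \[
    \Delta^*_0(n)\ge\frac12\log n-O(1).
  \]
\end{theorem}

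Thus no on-line formula improves on \eqref{eq:Kolmogorov} by more than a constant.
The picture changes as soon as $\lambda$ is positive.

\begin{theorem}\label{thm:2}
  Let $\lambda>0$ be rational.
  \begin{itemize}
  \item[\textup{(a)}]
    Every on-line formula satisfies
    \[
      \Delta^*_\lambda(n)\ge\frac{1}{6+4\lambda}\log n-O(1).
    \]
  \item[\textup{(b)}]
    For every $\epsilon>0$ there is an on-line formula $G$ such that, for all nonempty $x$,
    \[
      D(x)-O(1)\le G(x)\le(1+\lambda)D(x)+\left(\frac{1}{6+4\lambda}+\epsilon\right)\log n+O(1).
    \]
  \end{itemize}
\end{theorem}

So an arbitrarily small relative error buys back two thirds of the gap
between Kolmogorov's and Vovk's definitions,
and in the limit $\lambda\to0$ it buys no more.
In particular, for any constants $A,\epsilon>0$,
some on-line formula lies between $D(x)-O(1)$ and $D(x)+(\frac16+\epsilon)\log n+O(1)$
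for all $x$ with $D(x)\le A\log n$.

This improvement is not available to the two most familiar kinds of formula.
An on-line formula is \emph{additive} if the increments $F(x0)-F(x)$ and $F(x1)-F(x)$
depend only on $n$ and $S(x)$.
One example is Kolmogorov's deficiency of $x$ in the finite set of all sequences
with the same length and the same value of $S$;
here $F$ is the logarithm of the size of that set.
More generally, take an on-line compression model \cite{Vovk/etal:2005} with computable positive backward kernels,
and let $F(x)$ be minus the logarithm of the probability of $x$ given its summary $S(x)$.
This probability is a product of backward transition probabilities, so the formula is additive.
A formula is \emph{plug-in} if $F(x)=-\log B_{\hat p}(x)$,
where the estimate $\hat p$ depends only on $n$ and $S(x)$.
Vovk's formula has this form.

\begin{theorem}\label{thm:3}
  Let $\lambda>0$ be rational.
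  Every on-line formula that is additive or plug-in satisfies, for $n\ge2$,
  \[
    \Delta^*_\lambda(n)\ge\frac12\log n-(1+\lambda)\log\log n-O(1).
  \]
\end{theorem}

Formula \eqref{eq:Kolmogorov} is the deficiency of exchangeability.
Among such on-line compression models, therefore,
exchangeability is to leading order the best approximation to Bernoulliness,
however large the fixed $\lambda$ is.

\appendix
\section{Historical background}

Kolmogorov \cite{Kolmogorov:1968} and Martin-L\"of \cite{Martin-Lof:1966}
called a finite sequence Bernoulli when it is typical among its own permutations.
Vovk \cite{Vovk:1986} showed that randomness under independent trials requires one thing more:
the number of 1s must be typical in an interval about one standard deviation long.
The estimator behind this result was studied in \cite{Vovk:1997}.
The result was restated without algorithms in \cite{Vovk:2019},
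and Potapov and Kalnishkan \cite{Potapov/Kalnishkan:2026} have recently obtained analogues
for the Poisson, Gaussian, Cauchy, and uniform families.
In all these papers the rounding is done after the whole sample has been seen.

Statistics that are updated recursively underlie the repetitive structures of Martin-L\"of
(see Lauritzen \cite{Lauritzen:1988}) and the on-line compression models of \cite{Vovk/etal:2005}.
The latter are the general setting for conformal prediction.
A discrepancy of $\frac12\log n$ is substantial there,
because a conformal p-value based on $n$ observations expresses at most $\log n$ bits of evidence;
this point is made in \cite{Vovk:2025}.

The closest earlier lower bounds concern the memory of streaming algorithms.
Wang \cite{Wang:2024} proved that a deterministic algorithm
that always finds $k$ to within $n/3$ needs $\Omega(n)$ states.
Braverman, Garg, and Zamir \cite{Braverman/etal:2021} studied the coin problem,
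that of distinguishing $p=\frac12+n^{-c}$ from $p=\frac12-n^{-c}$.
They showed that $O(\log n)$ states suffice for $c<1/3$
and that polynomially many are needed for $c>1/3$.
A cubic law of the same type had been found by Paterson, Peres, Thorup, Winkler, and Zwick
\cite[Lemma~5.10]{Paterson/etal:2009} for moving mass along a line.

\section{This note}

To our knowledge, the accuracy of general on-line formulas for $D$ has not been studied before,
and the best known coefficient was the $1/2$ given by \eqref{eq:Kolmogorov}.
The memory bounds just quoted do not apply directly.
Under an accurate formula, a value of $S$ may be compatible with widely separated values of $k$.
For $\lambda>0$, moreover, the relevant resource is a R\'enyi entropy of $S$, of order $\lambda/(1+\lambda)$,
rather than the number of its values.
Lemma~\ref{lem:weights} extracts from \eqref{eq:error} one constraint that takes both effects into account.

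Three ideas are borrowed.
The last step in the proof of Theorem~\ref{thm:1} is Wang's potential argument \cite{Wang:2024},
which we apply below a gap in the set of differences of counts.
Lemma~\ref{lem:coin} is a version of the cubic lower bound for the coin problem \cite{Braverman/etal:2021}
in which states are weighted by their probabilities;
its proof adapts the comparison of spread and second moment in \cite{Paterson/etal:2009}.
The use of recursion without a stack in Lemma~\ref{lem:machine} comes from \cite{Braverman/etal:2021}.
We add random delays and a wide innermost counter,
so as to control the R\'enyi entropy at every moment and for every $p$.

Two gaps remain.
We do not know whether $\epsilon\log n$ can be dropped from Theorem~\ref{thm:2}(b),
or the term with $\log\log n$ from Theorem~\ref{thm:3}.

\section{Proofs}

We use the coding theorem (see, e.g., \cite{Shen/etal:2017}):
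$2^{-\KP(x\mid y)}$ is lower semicomputable, has sum at most 1 over $x$,
and dominates, to within a constant factor,
every nonnegative lower semicomputable function of $(x,y)$ whose sums over $x$ are bounded.
Set
\[
  \beta=\frac1{1+\lambda},
  \qquad
  \alpha=1-\beta,
  \qquad
  c=\frac12-\frac1{2+\beta}=\frac1{6+4\lambda}.
\]
A \emph{state at time $n$} is a nonempty level set $s\subseteq\{0,1\}^n$ of $S$.

\subsection*{A consequence of small error}

Let $M(x)=\max_pB_p(x)=B_{k/n}(x)$.
The standard bounds on the Kullback--Leibler divergence
(Hellinger's, Pinsker's, and the $\chi^2$ bound) give
\begin{equation}\label{eq:KL}
  \max\left\{\bigl(\sqrt k-\sqrt{np}\bigr)^2,\;2n\Bigl(\frac kn-p\Bigr)^2\right\}
  \le\ln\frac{M(x)}{B_p(x)}
  \le\frac{(k-np)^2}{np(1-p)}.
\end{equation}
If $i=\lfloor\sqrt k\rfloor$, then $k-i^2\le2i$, and so
\begin{equation}\label{eq:net}
  B_{i^2/n}(x)\ge\e^{-16}M(x)
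  \qquad\text{provided }k\le3n/4
\end{equation}
(the case $k=0$ is trivial).
The same inequalities hold with the roles of 0 and 1 exchanged.

We use a simplified form of Vovk's partition.
A \emph{cell} is the set of all $x\in\{0,1\}^n$ with $k\le n/2$ and a given $\lfloor\sqrt k\rfloor$,
or with $k>n/2$ and a given $\lfloor\sqrt{n-k}\rfloor$.
There are $O(\sqrt n)$ cells.
For a cell $J$ put $\kappa_p(J)=\max_{x\in J}B_p(x)/M(x)$.
By the first bound in \eqref{eq:KL}, for each fixed $\gamma>0$,
\begin{equation}\label{eq:kappa}
  \sum_J\kappa_p(J)^\gamma=O(1),
  \qquad
  \int_0^1\kappa_p(J)^\gamma\,dp=O(n^{-1/2}),
\end{equation}
uniformly in $p$ and in $J$, respectively.
For a state $s$ put $\pi(s,J)=\sum_{x\in s\cap J}M(x)$.
Sums involving both $s$ and $J$ are always restricted to $s\cap J\ne\emptyset$.

\begin{lemma}\label{lem:weights}
  Fix a formula and a rational $\lambda\ge0$.
  For each $n$ there are weights $u(s,J)>0$ such that
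  \[
    \sum_Ju(s,J)\le1\quad\text{for all }s,
    \qquad
    \sum_s\frac{\pi(s,J)^\alpha}{u(s,J)^\beta}=O\bigl(2^{\beta\Delta_\lambda(n)}\bigr)\quad\text{for all }J.
  \]
\end{lemma}

\begin{proof}
  Let $a$ and $b$ satisfy \eqref{eq:error} with $a+b=\Delta_\lambda(n)$.
  Define
  \[
    v(s,J)=\frac1{\pi(s,J)}\sum_{x\in s\cap J}2^{-F(x)}.
  \]
  From $n$ compute a state $s_n$ at which $\sum_Jv(s,J)$ is at least half its maximum.
  Let $f(x)=1/\pi(s_n,J)$ for $x\in s_n\cap J$, and $f(x)=0$ outside $s_n$.
  The mean of $f$ under $B_p$ is at most $\sum_J\kappa_p(J)=O(1)$.
  By (D2) and \eqref{eq:error},
  $2^{-F(x)}f(x)=O(2^{a-\KP(x\mid n,S(x))})$.
  Summing over $x\in s_n$ gives $\sum_Jv(s_n,J)=O(2^a)$.
  Hence $\sum_Jv(s,J)\le C2^a$ for all $s$, where $C$ is a constant.

  Next, from $n$ compute a cell $J_n$ at which $\sum_s\pi(s,J)^\alpha v(s,J)^{-\beta}$ is at least half its maximum.
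  Abbreviate $\pi=\pi(s,J_n)$ and $v=v(s,J_n)$.
  On $s\cap J_n$ the function $2^{-F(x)}/(\pi v)$ is a probability distribution,
  computable from $n$ and the value of $S$.
  By the coding theorem, $G(x)\ge-\log(\pi v)-O(1)$ on $s\cap J_n$, and \eqref{eq:error} gives
  \[
    (\pi v)^{-\beta}=O\bigl(2^{\beta b+D(x)}\bigr).
  \]
  By \eqref{eq:net}, one $p$ satisfies $M\le\e^{16}B_p$ on the whole of $J_n$.
  Multiply the last display by $M(x)$, sum over $x\in J_n$, and use (D1).
  This gives $\sum_s\pi^\alpha v^{-\beta}=O(2^{\beta b})$ for $J_n$, and so for every cell.
  Take $u=v/(C2^a)$.
\end{proof}

\subsection*{Proof of Theorem~\protect\ref{thm:1}}

Let $m=\lfloor n/2\rfloor\ge2$ and $\Gamma=2^{\Delta^*_0(n)}$.
Let $\chi(s)$ be the number of cells that meet the state $s$.
Here $\alpha=0$ and $\beta=1$, so Lemma~\ref{lem:weights} and the Cauchy--Schwarz inequality give,
at each time $t\le2m$,
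\begin{equation}\label{eq:chi}
  \sum_s\chi(s)\le\sum_s\chi(s)^2\le\sum_s\sum_J\frac1{u(s,J)}=O(\Gamma\sqrt m).
\end{equation}
At these times the counts of 1s within a cell form an interval of at most $g=\lceil2\sqrt m\rceil+1$ integers.

Let $C(s)$ be the set of the counts of the sequences in $s$.
Say that a pair $(i,j)$ is \emph{linked} at time $t$ if $i,j\in C(s)$ for some state $s$ at time $t$.
Since $S$ is on-line, both $(i,j)$ and $(i+1,j+1)$ are then linked at time $t+1$.

We first find a gap among the differences of linked counts.
Call an integer $\delta\ge0$ \emph{blocked} if $\delta\le j-i\le\delta+g$
for some pair $(i,j)$ linked at some time $t\le m$.
In that case the $m+1$ pairs $(i+l,i+l+\delta)$, $l=0,\dots,m$, belong to
\[
  \bigcup_s\,C(s)\times\bigl(C(s)-\{0,\dots,g\}\bigr),
\]
where $s$ ranges over the states at time $2m$.
This set has at most $2g^2\sum_s\chi(s)^2=O(\Gamma m^{3/2})$ elements,
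and different $\delta$ give different pairs.
So only $O(\Gamma\sqrt m)$ integers are blocked.
Fix $\delta=O(\Gamma\sqrt m)$ that is not blocked.

For $0\le k\le t\le m$, let $\psi_t(k)$ be the largest $j$
such that some pair $(i,j)$ with $i\le k$ and $j\le i+\delta$ is linked at time $t$.
Then $\psi_t$ is nondecreasing and $k\le\psi_t(k)\le k+\delta$.
Suppose that $j=\psi_t(k)$ is witnessed by $i,j\in C(s)$.
The set $C(s)$ misses $(j,i+\delta]$ by the maximality of $j$,
and it misses $[i+\delta,i+\delta+g]$ because $\delta$ is not blocked.
So it misses $(j,j+g]$, and $j$ is the largest count of $s$ within one of the cells.
By \eqref{eq:chi}, $\psi_t$ takes $O(\Gamma\sqrt m)$ values.

Let $t<m$.
We always have $\psi_{t+1}(k)\ge\psi_t(k)$,
and for $k\ge1$ we also have $\psi_{t+1}(k)\ge\psi_t(k-1)+1$.
Thus $\psi_{t+1}(k)>\psi_t(k)$ whenever $\psi_t(k-1)=\psi_t(k)$,
which holds for all but $O(\Gamma\sqrt m)$ of $k=1,\dots,t$.
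The potential $\Phi_t=\sum_{k=0}^t(\psi_t(k)-k)$ therefore satisfies
$\Phi_{t+1}\ge\Phi_t+t-O(\Gamma\sqrt m)$, whence
\[
  \frac{m(m-1)}2-O(\Gamma m^{3/2})\le\Phi_m\le(m+1)\delta=O(\Gamma m^{3/2}).
\]
It follows that $\Gamma=\Omega(\sqrt m)$.
\qed

\subsection*{Proof of Theorem~\protect\ref{thm:2}(a)}

From now on $\lambda>0$, so that $0<\alpha<1$.
Given $\theta,\theta'\in[\frac13,\frac23]$, write
\[
  \mu(s)=\min\bigl(B_\theta(s),B_{\theta'}(s)\bigr),
  \qquad
  W_t=\sum_{s\text{ at time }t}\mu(s)^\alpha.
\]
The first of the next two lemmas says that an accurate formula makes $W_t$ small.
The second says that an on-line statistic cannot separate $\theta$ from $\theta'$ if all $W_t$ are small.

\begin{lemma}\label{lem:overlap}
  If $\theta$ and $\theta'$ are independent and uniform on an interval of length $\eta$ in $[\frac13,\frac23]$, then
  \[
    \E W_t=O\left(\Bigl(\frac{2^{\Delta_\lambda(t)}}{\eta\sqrt t}\Bigr)^{\beta}\right),
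  \]
  uniformly in $t$ and in the interval.
\end{lemma}

\begin{proof}
  Put $\omega_J=\E\,\kappa_\theta(J)^{\alpha/2}$.
  By \eqref{eq:kappa}, $\sum_J\omega_J=O(1)$ and $\max_J\omega_J=O(1/(\eta\sqrt t))$.
  Fix $s$ and abbreviate $\pi=\pi(s,J)$ and $u=u(s,J)$.
  Bound the minimum $\mu(s)$ by the geometric mean, and use $B_\theta(s)\le\sum_J\kappa_\theta(J)\pi$:
  \begin{align*}
    \E\,\mu(s)^\alpha
    \le\bigl(\E B_\theta(s)^{\alpha/2}\bigr)^2
    &\le\Bigl(\sum_J\omega_J\pi^{\alpha/2}\Bigr)^2\\
    &\le\Bigl(\sum_J\omega_J\pi^\alpha u^{-\beta}\Bigr)\Bigl(\sum_J\omega_Ju^\beta\Bigr).
  \end{align*}
  By H\"older's inequality the last factor is at most
  $(\sum_J\omega_J)^\alpha(\sum_J\omega_Ju)^\beta=O((\eta\sqrt t)^{-\beta})$.
  Now sum over $s$ and apply Lemma~\ref{lem:weights}.
\end{proof}

\begin{lemma}\label{lem:coin}
  Let $S$ be on-line, $0<\eta\le1/18$, and $|\theta-\theta'|\le\eta$, where $\theta,\theta'\in[\frac13,\frac23]$.
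  Suppose that $\sum_s\mu(s)\le1/4$ at time $n$.
  Then, with $\tau=36\eta$,
  \[
    \sum_{t=1}^n\ \sum_{s\textup{ at time }t}\min(\mu(s),\tau)\ge\tau^{-2},
    \qquad\text{and so}\qquad
    \sum_{t=1}^nW_t\ge\tau^{-2-\beta}.
  \]
\end{lemma}

\begin{proof}
  The second inequality follows from the first since $\min(\mu,\tau)\le\mu^\alpha\tau^\beta$.
  Let $h=9\eta\le1/2$.
  For $z\ge0$ set
  \[
    R_t(z)=\sum_{s\text{ at time }t}\min\bigl(B_\theta(s),zB_{\theta'}(s)\bigr),
    \qquad
    V_t=\min(R_0,\dots,R_t).
  \]
  These functions are concave, nondecreasing, and piecewise linear.
  They vanish at 0 and equal 1 for large $z$, and $V_0(z)=\min(1,z)$.
  Each state at time $t$ is a union of sets of the form $s0$ or $s1$, with $s$ a state at time $t-1$.
  Therefore
  \[
    R_t(z)\ge\theta R_{t-1}\Bigl(z\frac{\theta'}{\theta}\Bigr)
    +(1-\theta)R_{t-1}\Bigl(z\frac{1-\theta'}{1-\theta}\Bigr).
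  \]
  The two arguments have weighted mean $z$, and for $z\le3$ they are within $h$ of $z$.
  By concavity,
  \begin{equation}\label{eq:step}
    R_t(z)\ge\tfrac12\bigl(V_{t-1}(z-h)+V_{t-1}(z+h)\bigr)
    \qquad(h\le z\le3).
  \end{equation}

  Let $Z=\{1,1+4h,1+8h,\dots\}\cap[1,2]$, so that $|Z|\ge1/(4h)$.
  For $z\in Z$ define the \emph{gain} $\gamma_t(z)=(V_{t-1}(z)-V_t(z))/h\ge0$.
  On $Z$ we have $V_0=1$ and $V_n\le2R_n(1)\le1/2$, so
  \begin{equation}\label{eq:gain-1}
    \sum_{t,z}\gamma_t(z)\ge\frac1{8h^2}.
  \end{equation}

  Fix $t$, write $V=V_{t-1}$ and $\gamma=\gamma_t$, and consider $z\in Z$ with $\gamma(z)>0$.
  The right derivative of $R_t$ at $z$ is
  \[
    \sigma(z)=\sum_{s:\,B_\theta(s)>zB_{\theta'}(s)}B_{\theta'}(s).
  \]
  Let $T\ge R_t$ be the tangent line at $z$ with this slope, and let $\varphi_z=V-T$.
  This function is concave, and $\varphi_z(z)=h\gamma(z)$.
  Applying \eqref{eq:step} at $z\pm h$ gives $\varphi_z(z)+\varphi_z(z\pm2h)\le0$, that is,
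  \begin{equation}\label{eq:peak}
    \varphi_z(z\pm2h)\le-h\gamma(z).
  \end{equation}
  We draw two conclusions.

  First, the left derivative of $V$ at $z+2h$ is at most $\sigma(z)-\gamma(z)$,
  and its right derivative at $z-2h$ is at least $\sigma(z)$.
  If $z'$ is the next point of $Z$ with a positive gain, then $z+2h\le z'-2h$,
  and the concavity of $V$ gives $\gamma(z)\le\sigma(z)-\sigma(z')$.
  If there is no next point, the same holds with $z'=\infty$ and $\sigma(\infty)=0$, since $V$ is nondecreasing.
  Now $\sigma(z)-\sigma(z')$ is the sum of $\mu(s)$ over the states with $B_\theta(s)/B_{\theta'}(s)\in(z,z']$,
  because $z\ge1$.
  These sets of states are disjoint and $\min(\cdot,\tau)$ is subadditive, so
  \begin{equation}\label{eq:gain-2}
    \sum_z\min(\gamma_t(z),\tau)\le\sum_{s\text{ at time }t}\min(\mu(s),\tau).
  \end{equation}

  Second, by \eqref{eq:peak} and concavity, the positive part $\varphi_z^+$ vanishes outside $(z-2h,z+2h)$.
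  These intervals are disjoint, and $\varphi_z^+\le V-V_t$.
  Consider the nonnegative measures $\nu=-V''=-\varphi_z''$ and $\nu_t=-V_t''$ on $(0,\infty)$.
  Integrating by parts, and summing over the $z$ with positive gains,
  \begin{align*}
    \int_0^\infty\bigl((V')^2-(V_t')^2\bigr)
    &=\int(V-V_t)\,d(\nu+\nu_t)
    \ge\sum_z\int\varphi_z^+\,d\nu\\
    &=\sum_z\int\bigl((\varphi_z^+)'\bigr)^2
    \ge h\sum_z\gamma(z)^2.
  \end{align*}
  The last step is the Cauchy--Schwarz inequality on $[z-2h,z]$ and on $[z,z+2h]$.
  The left-hand sides telescope in $t$, and $\int(V_0')^2=1$.
  Hence $\sum_{t,z}\gamma_t(z)^2\le1/h$.

  Finally, $\min(\gamma,\tau)\ge\gamma-\gamma^2/(4\tau)$ and $\tau=4h$, so \eqref{eq:gain-1} gives
  \[
    \sum_{t,z}\min(\gamma_t(z),\tau)\ge\frac1{8h^2}-\frac1{16h^2}=\tau^{-2}.
  \]
  It remains to apply \eqref{eq:gain-2}.
\end{proof}

To prove Theorem~\ref{thm:2}(a), put $\Gamma=2^{\Delta^*_\lambda(n)}$ and $\eta=K\Gamma/\sqrt n$,
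where $K$ is a large constant.
If $\eta>1/18$, then $\Gamma=\Omega(\sqrt n)$ and we are done.
Otherwise Lemma~\ref{lem:overlap}, applied to $[\frac13,\frac13+\eta]$,
gives $\E W_t=O(K^{-\beta}(n/t)^{\beta/2})$ for $t\le n$.
So for large enough $K$ some pair $\theta,\theta'$ in this interval satisfies
\[
  W_n+\frac1n\sum_{t=1}^nW_t\le\frac14.
\]
Since $\mu(s)\le\mu(s)^\alpha$, Lemma~\ref{lem:coin} applies and yields $(36\eta)^{-2-\beta}\le n$.
Thus $\Gamma=\eta\sqrt n/K\ge n^c/(36K)$.
\qed

\subsection*{Proof of Theorem~\protect\ref{thm:2}(b)}

Call a quantity \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly in $p\in[0,1]$.
An event is negligible if its $B_p$-probability is.
We need an on-line estimator whose state is nearly predictable to someone who knows $p$.

\begin{lemma}\label{lem:machine}
  Let $\delta\in(0,1/10)$ be rational.
  There is an on-line statistic $S$ with $n^{O(1)}$ states at time $n\ge2$ and with the following properties.
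  \begin{itemize}
  \item[\textup{(i)}]
    At time $n$ we have $\sum_sB_p(s)^\alpha=O(n^\delta)$, uniformly in $p$.
  \item[\textup{(ii)}]
    From $n$ and $S(x)$ one can compute a \emph{marked} symbol, 0 or 1, and a rational $\hat\rho\ge0$.
    Outside a negligible event, the number $k^*$ of marked symbols in $x$ satisfies
    \[
      k^*\le3n/4,
      \qquad
      \bigl|\sqrt{k^*}-\sqrt{n\hat\rho}\bigr|\le n^{c+\delta}.
    \]
  \end{itemize}
\end{lemma}

Let us deduce the theorem first.
Write $B^*_\rho$ for the Bernoulli measure that gives the marked symbol probability $\rho$.
For a state $s$ define a measure on $\{0,1\}^n$ by
\[
  Q_s=\frac1{n+1}\sum_{j=0}^nB_{j/n}+n^{-c-\delta}\sum_iB^*_{i^2/n},
\]
where $i$ ranges over the integers in $[0,\sqrt n]$ with $|i-\sqrt{n\hat\rho}|\le n^{c+\delta}+1$.
Put $F(x)=-\log Q_s(x)$ for $x\in s$.
The coefficients in $Q_s$ add up to at most 6,
so by (D1) the function $2^{D(x)}Q_s(x)$ is lower semicomputable and has sum at most 6.
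The coding theorem gives $D\le G+O(1)$.

For the other inequality, let $x\in s$ and write
\[
  B_p(x)2^{\beta G(x)}
  =B_p(x)^\alpha\,2^{-\beta\KP(x\mid n,S(x))}\Bigl(\frac{B_p(x)}{Q_s(x)}\Bigr)^\beta.
\]
The ratio $B_p(x)/Q_s(x)$ is always at most $n+1$.
Outside the negligible event $U$ in (ii) it is $O(n^{c+\delta})$, by \eqref{eq:net}.
H\"older's inequality within each state now gives
\begin{align*}
  \sum_xB_p(x)2^{\beta G(x)}
  &\le O\bigl(n^{\beta(c+\delta)}\bigr)\sum_sB_p(s)^\alpha+(n+1)\sum_sB_p(s\cap U)^\alpha\\
  &=O\bigl(n^{\beta(c+\delta)+\delta}\bigr).
\end{align*}
As $2^{\beta G}$ is lower semicomputable, (D2) implies
\[
  G(x)\le(1+\lambda)D(x)+\bigl(c+(2+\lambda)\delta\bigr)\log n+O(1).
\]
Choosing $\delta\le\epsilon/(2+\lambda)$ proves Theorem~\ref{thm:2}(b).

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
  We describe a deterministic machine that reads $x$ and has free access to a clock;
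  $S(x)$ is the content of its memory.
  For $N$ a power of 2, \emph{epoch $N$} consists of the positions $N+1,\dots,2N$.
  Each epoch produces a marked symbol and a number $\hat\rho$ from its own bits.
  These are stored throughout the next epoch, where they are used in (ii), and are then erased.
  Finitely many initial epochs produce default values, so we may assume that $N$ is large.
  Let $\ell$ be the least power of 2 with $\ell\ge(\log N)^2$.
  Quantities of the form $N^{O(1)}\e^{-\Omega(\ell)}$ are negligible.

  \emph{Finding the scale.}
  In the first half of the epoch, the machine counts 0s and 1s, stopping each counter at $\ell$.
  When one counter reaches $\ell$, the other symbol is marked;
  let $\rho\in\{p,1-p\}$ be the probability of the marked symbol.
  The machine records the least power of 2, say $L$,
  such that the first $L$ bits of the epoch contain at least $\ell$ marked symbols.
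  If there is no such $L\le N^{1-\delta}$, it sets $\hat\rho=0$ and idles until the end of the epoch.
  This takes $\ell^{O(1)}$ memory values.
  By Chernoff's bounds, outside a negligible event we have $\rho\le2/3$ and
  \begin{equation}\label{eq:scale}
    \ell/2\le L\rho\le4\ell\quad\text{if $L$ is found},
    \qquad
    \rho\le4\ell N^{\delta-1}\quad\text{otherwise}.
  \end{equation}
  To analyse the second half, fix an outcome of the first in which $L$ is found and these bounds hold.

  \emph{Comparisons.}
  Cut the second half into blocks of $L$ bits, and call a group of $\ell$ blocks a \emph{tick}.
  A block yields a fair bit by von Neumann's method \cite{Neumann:1951}:
  split it into pairs and take the first bit of the first unequal pair.
  If there is no such pair, use 0.
  This happens with probability at most $\e^{-\ell/6}$,
  so treating all these bits as exactly fair changes probabilities only negligibly.

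  Let $Y$ be the number of marked symbols in a block, capped at $8\ell$, and put $y=\E Y/(8\ell)$.
  By \eqref{eq:scale}, $y$ differs negligibly from $L\rho/(8\ell)$.
  Given $q\in(0,1)$ with at most $\log N$ binary digits, the machine can generate in one tick a \emph{sign}
  that equals $+1$ with probability $(1+y-q)/2$ and $-1$ otherwise.
  It reads $Y$ from one block and then, according to a fair bit,
  outputs $+1$ with probability either $Y/(8\ell)$ or $1-q$.
  These dyadic probabilities are realized by comparing their digits with fresh fair bits one at a time,
  which takes $\ell^{O(1)}$ memory values besides $q$.

  \emph{Random walks.}
  Consider a walk with independent identically distributed steps $\pm1$, absorbed at $\pm r$.
  If it starts at 0, the odds of absorption at $r$ are the $r$th power of the odds of a step $+1$.
  From any interior point it has probability at least $1/(4r)$ of never returning,
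  as is seen by stepping towards the favoured barrier.
  So, whatever the bias and the starting point, each interior point is visited at most $4r$ times on average.
  The mean absorption time is thus at most $8r^2$,
  and the walk survives $r^2\ell$ steps with probability at most $2^{-\lfloor\ell/16\rfloor}$.

  \emph{Amplification.}
  Put
  \[
    d=\lceil3/\delta\rceil,
    \qquad
    \sigma=(N/L)^{1/(2+\beta)}\ell^{-d-3},
    \qquad
    w=\lceil\sigma^\alpha\rceil,
  \]
  and let $r$ be the least power of 2 with $r\ge\sigma^{\beta/d}$.
  For large $N$ we have $N^{\delta/4}\le\sigma\le N^{1/2}$.
  We define procedures $A_0,\dots,A_d$, each of a fixed duration and each returning $\pm1$.

  Procedure $A_0$ lasts $w^2\ell$ ticks.
  It runs a walk from 0, absorbed at $\pm w$, whose steps are the signs.
  It returns $+1$ if the walk ends at $w$, and $-1$ otherwise.

  For $i\ge1$, procedure $A_i$ runs a walk from 0, absorbed at $\pm r$, whose steps are outputs of $A_{i-1}$.
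  Its time consists of one initial tick followed by \emph{slots}, each as long as $A_{i-1}$.
  The slots are labelled, in lexicographic order, by the pairs $(j,v)$ with $0\le j<2r^2\ell$ and $|v|<r$.
  In the initial tick the procedure draws a \emph{delay} $j_0$ uniformly from $\{0,\dots,r^2-1\}$,
  and then it sleeps until slot $(j_0,0)$.
  On waking in slot $(j,v)$, it erases this label and runs $A_{i-1}$, which returns some $\xi$.
  At the end of the slot it reads $(j,v)$ off the clock.
  If $v+\xi=\pm r$, it sleeps until its time is over and returns $\pm1$, respectively.
  Otherwise it sleeps until slot $(j+1,v+\xi)$;
  if there is no such slot, it sleeps until its time is over and returns $-1$.

  While $A_{i-1}$ runs, nothing about $A_i$ is stored.
  When $A_0$ is not running, the memory of the whole recursion therefore holds only
  a level $i$ and a slot label, an output, or a partly drawn delay.
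  This takes $r^3\ell^{O(1)}$ values.
  When $A_0$ is running, the memory takes $w\ell^{O(1)}$ values.

  The delays make the second case rare at every moment.
  A call of $A_i$ wakes in slot $(j,v)$ exactly when its walk is at $v$ after $j-j_0$ steps.
  Averaging over $j_0$ bounds the probability of this by $4r/r^2$.
  A given moment lies in at most one slot at each level, so
  \begin{equation}\label{eq:awake}
    \Pr\{A_0\text{ is running at a given moment}\}\le(4/r)^d=O(\sigma^{-\beta}),
  \end{equation}
  up to a negligible term.

  If the walks had no time limits, $A_d$ would multiply the log-odds of a sign by $wr^d\ge\sigma$.
  The time limits change the law of its output negligibly, by induction on $i$.
  The natural log-odds of a sign are at least $2|y-q|$ in absolute value.
  So when $|y-q|\ge\ell/\sigma$, procedure $A_d$ returns the sign of $y-q$ outside a negligible event.

  \emph{Binary search.}
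  Start from the interval $[0,1]$ and repeat the following $\lfloor\log(\sigma/\ell)\rfloor$ times:
  run $A_d$ with $q$ the midpoint of the current interval,
  and keep the right half if it returns $+1$ and the left half otherwise.
  The final interval has length $\zeta\in[\ell/\sigma,2\ell/\sigma)$.
  With $\hat y$ its left endpoint, output $\hat\rho=8\ell\hat y/L$.

  Procedure $A_d$ lasts at most $w^2\ell(4r^3\ell)^d=O(\sigma^{2+\beta}\ell^{d+1})$ ticks,
  since $2\alpha+3\beta=2+\beta$.
  The search thus reads $O(\sigma^{2+\beta}\ell^{d+3}L)=o(N)$ bits and fits into the second half of the epoch.
  Its timetable depends only on $N$ and the stored $L$.
  On all inputs the memory takes $N^{O(1)}$ values.
  Outside a negligible event, the current interval always meets $(y-\zeta,y+\zeta)$.
  This leaves $O(1)$ possibilities for it at each moment, and gives $|\hat y-y|\le2\zeta$.

  \emph{Property \textup{(ii)}.}
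  The output of epoch $N$ is used at times $n\in(2N,4N]$.
  We work outside a negligible event.
  If $L$ is found, \eqref{eq:scale} gives $|\hat\rho-\rho|=O(\zeta\rho)$, and so
  \[
    \bigl|\sqrt{n\hat\rho}-\sqrt{n\rho}\bigr|
    =O(\zeta\sqrt{n\rho})
    \le\ell^{O(1)}(N/L)^{c}.
  \]
  If $L$ is not found, the left-hand side is at most $\ell^{O(1)}N^{\delta/2}$.
  By Chernoff's bound, applied to each of the two symbols, $|\sqrt{k^*}-\sqrt{n\rho}|\le\ell$.
  Together with $\rho\le2/3$, this proves (ii).

  \emph{Property \textup{(i)}.}
  Fix $p$ and a time $n$ in epoch $N$.
  The function $t\mapsto t^\alpha$ is subadditive and there are polynomially many states,
  so negligible events contribute negligibly to $\sum_sB_p(s)^\alpha$.
  Outside them there are $\ell^{O(1)}$ possibilities for the stored output of the preceding epoch
  together with the current marked symbol, $L$, and search interval.
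  In the first half of the epoch, and while the machine idles, the rest of the memory takes $\ell^{O(1)}$ values.
  During the search, use the fact that $K$ states of total probability $P$ contribute at most $K^\beta P^\alpha$,
  by H\"older's inequality.
  By \eqref{eq:awake}, each of the possibilities above contributes at most
  \[
    \ell^{O(1)}\bigl(r^3+w^\beta\sigma^{-\alpha\beta}\bigr).
  \]
  Here $w^\beta\sigma^{-\alpha\beta}=O(1)$ and $r^3=O(N^{\delta/2})$, which proves (i).
\end{proof}

\subsection*{Proof of Theorem~\protect\ref{thm:3}}

We may assume that $n$ is large and that $\Gamma=2^{\Delta^*_\lambda(n)}\le n$.
Put $H=-\log M$.
For all $x$ of length $t$, where $1\le t\le n$,
\begin{equation}\label{eq:F}
  H(x)-O(\log n)\le F(x)\le H(x)+(1+\lambda)D(x)+O(\log n).
\end{equation}
For the left inequality, compute from $t$ a sequence $x_t$ that maximizes $H-F$ to within 1.
Apply (D2) to the function equal to $1/M(x_t)$ at $x_t$ and to 0 elsewhere.
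This gives $H(x_t)\le D(x_t)+O(1)\le F(x_t)+O(\log n)$.
For the right inequality, notice that $\sum_xM(x)\le t+1$.
So $\KP(x\mid t,S(x))\le H(x)+O(\log n)$, and it remains to use \eqref{eq:error}.

Let $m=\lfloor n/2\rfloor$.
We claim that, for some constant $K$ and all $\theta,\theta'\in[\frac13,\frac23]$,
\begin{equation}\label{eq:separate}
  |\theta-\theta'|\ge K\sqrt{\frac{\log n}n}
  \quad\Longrightarrow\quad
  \sum_{s\text{ at time }m}\mu(s)\le\frac14.
\end{equation}
Suppose that the premise holds but the sum exceeds $1/4$.
Then sequences $x\sim B_\theta$ and $x'\sim B_{\theta'}$ of length $m$ can be coupled
so that $S(x)=S(x')$ with probability more than $1/4$.
Independently, draw $y\sim B_\theta$ and $y'\sim B_{\theta'}$ of length $m$.
By (D1), each of $D(x)$, $D(x')$, $D(xy)$, and $D(x'y')$ exceeds 6 with probability at most $1/64$.
By Chebyshev's inequality, the frequency of 1s in each of $x,x',y,y'$
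is more than $4/\sqrt m$ from its mean with probability at most $1/64$.
Fix an outcome with $S(x)=S(x')$ in which none of these eight events occurs,
and put $\rho=|\theta-\theta'|-8/\sqrt m>0$.

In the plug-in case, $x$ and $x'$ share the estimate $\hat p$, while their frequencies differ by at least $\rho$.
Pinsker's bound in \eqref{eq:KL} gives $F(x)+F(x')\ge H(x)+H(x')+m\rho^2$,
and so $m\rho^2=O(\log n)$ by \eqref{eq:F}.

In the additive case, $S(x)=S(x')$ implies
\[
  F(xy)+F(x'y')=F(xy')+F(x'y).
\]
The upper bound in \eqref{eq:KL} with $p=\theta$ gives $H(xy)\le H(x)+H(y)+O(1)$,
and similarly for $x'y'$.
Pinsker's bound gives $H(xy')\ge H(x)+H(y')+m\rho^2$, and similarly for $x'y$.
Again \eqref{eq:F} yields $m\rho^2=O(\log n)$.
In both cases we have a contradiction for large $K$, which proves \eqref{eq:separate}.

Now draw $\theta$ and $\theta'$ independently and uniformly from $[\frac13,\frac13+\eta]$,
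where $\eta=4K\sqrt{(\log n)/n}\le1/18$.
The premise of \eqref{eq:separate} holds with probability $9/16$,
and $\sum_{t\le m}W_t$ is at most twice its mean with probability at least $1/2$.
For a pair with both properties, Lemmas~\ref{lem:coin} and~\ref{lem:overlap} give
\[
  (36\eta)^{-2-\beta}\le\sum_{t=1}^mW_t=O\left(n\Bigl(\frac{\Gamma}{\eta\sqrt n}\Bigr)^\beta\right).
\]
Hence $(\Gamma/\sqrt n)^\beta=\Omega(1/(n\eta^2))=\Omega(1/\log n)$.
Taking logarithms and recalling that $1/\beta=1+\lambda$ completes the proof.
\qed

\renewcommand\refname{Additional references}

\end{document}
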